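\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}

\title{Convergence of Density-Reweighted Entropic Optimal Transport:\\ A Short Proof from One Averaging Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-reweighted Entropic Optimal Transport (EOT) aligns two datasets while discounting their sampling densities. Li, Kluger, and Landa, who introduced the method, showed that its transport plan converges entrywise to a population-level plan, for both known and estimated densities. Their proof imports a stability lemma for matrix scaling, an empirical-process bound, and a kernel expansion on manifolds. We give a short proof that imports none of these. Stability follows from a single identity, evaluated at the largest and the smallest scaling factor. All randomness is handled by the Chernoff bound for scalar averages, and one lemma covers both settings. We recover the original theorems in full, with weaker hypotheses and, for estimated densities, a faster rate.
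\end{abstract}

\section{Introduction}

Entropic Optimal Transport (EOT)~\cite{cuturi} matches two point clouds by scaling the Gaussian kernel
\[
\K_\varepsilon(\x,\y)=\exp\!\left(-\|\x-\y\|^2/\varepsilon\right)
\]
to prescribed row and column sums. When all points carry equal mass, the matching depends on where each dataset happens to be densely sampled. Li, Kluger, and Landa~\cite{LKL} reduce this dependence by weighting every point with a negative power of its sampling density; Algorithm~\ref{alg} recalls their method. Their main result is that the output $\mathbf W$, multiplied by an explicit constant, converges uniformly over its entries to the EOT plan between two reweighted population measures. They prove this for known densities~\cite[Theorem~3.2]{LKL} and for kernel density estimates~\cite[Theorem~3.4]{LKL}.

\begin{algorithm}[ht]
\caption{Density-reweighted EOT of Li, Kluger, and Landa~\cite{LKL}}\label{alg}
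\textbf{Input:} Points $\x_1,\dots,\x_m,\y_1,\dots,\y_n\in\mathbb R^D$; density values $\hat f_i,\hat g_j>0$; parameters $\varepsilon>0$ and $\theta\in[0,1]$.
\begin{algorithmic}[1]
\State Set $A=\frac1m\sum_i\hat f_i^{-\theta}$, $B=\frac1n\sum_j\hat g_j^{-\theta}$, and $S=A/B$.
\State Return $W_{ij}=\alpha_i\K_\varepsilon(\x_i,\y_j)\beta_j$, with $\alpha_i,\beta_j>0$ chosen so that, for all $i$ and $j$,
\begin{equation}\label{eq:constraints}
\frac1n\sum_{j=1}^n\frac{W_{ij}}{(\hat f_i\hat g_j)^\theta}=\frac{1}{\sqrt S\,\hat f_i^{\theta}},
\qquad
\frac1m\sum_{i=1}^m\frac{W_{ij}}{(\hat f_i\hat g_j)^\theta}=\frac{\sqrt S}{\hat g_j^{\theta}}.
\end{equation}
\end{algorithmic}
\end{algorithm}

The difficulty is that the scaling factors are defined only through the nonlinear system~\eqref{eq:constraints}. The population plan, restricted to the sample and suitably normalized, nearly solves this system. One must show that a near solution is close to the exact one, with a constant independent of $m$ and $n$. For this step, \cite{LKL} quotes a stability lemma of Landa~\cite{landa,LKM}. For estimated densities it also quotes an empirical-process bound~\cite{DWW} and a kernel expansion~\cite{CL}, and then carries out the scaling analysis a second time.

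\paragraph{Our Contribution}
We keep the strategy of combining concentration with stability, which is due to~\cite{landa,LKL}, and simplify the proof in three ways.

\textbf{Stability from one identity.} We eliminate the column factors and average along a row of the exactly scaled matrix. This gives identity~\eqref{eq:identity}. One side of it is a difference of marginal errors. At the largest or the smallest row factor, all terms on the other side have the same sign, so that factor must be close to the mean of all the row factors. This is the whole stability argument (Lemma~\ref{lem:stability}). It needs no a priori bound on the scaling factors, no contraction theorem, and no linearization.

\textbf{One argument for both theorems.} We measure errors multiplicatively, so that they pass unchanged through positive sums and add under products and quotients. A single lemma then treats any density values with small relative error, however they depend on the data (Lemma~\ref{lem:transfer}).

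\textbf{Only scalar concentration.} The algorithm evaluates the density estimator only at the sample points, where it is an average of conditionally independent terms. Hence no empirical-process theory is needed.

The only estimate we quote is the Chernoff bound. The classical existence theorems for the two scalings serve only to define the objects being compared.

\section{Related Work}

\paragraph{Stability of Matrix Scaling}
Estimates of the type of Lemma~\ref{lem:stability} are known; our contribution is the short proof. The closest argument is Landa's~\cite[Lemma~9]{landa}, which makes Sinkhorn's uniqueness proof~\cite{sinkhorn} quantitative. The idea of examining extreme scaling factors comes from these two papers. Landa's proof tracks the extremes of both scaling vectors through several steps and relies on separate a priori bounds for them~\cite[Lemma~2]{landa}. It allows larger marginal errors than ours, which the present application does not need. For symmetric matrices, Landa and Cheng~\cite[Lemma~A.2]{LC} give a bound that, like ours, depends on the smallest entry of the approximately scaled matrix. The way we use that entry is Doeblin's minorization argument for Markov chains. The product of a matrix with the transpose of its exact scaling, which underlies~\eqref{eq:identity}, also appears in recent work of He~\cite{he}, along with a counterpart of~\eqref{eq:ratio}. There it is analyzed through spectral and expansion estimates.

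Other routes to stability use more machinery. Franklin and Lorenz~\cite{FL}, and later~\cite{luise,DDD}, rely on Birkhoff's contraction theorem for Hilbert's projective metric. Rigollet and Stromme~\cite{RS} first bound the dual potentials and then use strong concavity of the dual problem. Duan, Lyu, and Powell~\cite[Theorem~2.5]{DLP} linearize the scaling equations and apply a fixed-point argument, which also accommodates zero entries.

\paragraph{Density Estimation on Manifolds}
The bias bound in Lemma~\ref{lem:bias} is classical. Our proof is the leading-order part of the tangent-space computation of Coifman and Lafon~\cite{CL}. Conditioning on a sample point and applying a Bernstein-type inequality is standard for graph Laplacians~\cite{HAL,CW}, and the resulting rate of density estimation is also known; see~\cite{WW}. Our faster rate for the transport plan is this known rate, carried through Lemma~\ref{lem:transfer}.

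\section{The Reweighted Plan and Its Convergence Guarantees}

As in~\cite{LKL}, let $\mathbf X=\{\x_i\}_{i=1}^m$ and $\mathbf Y=\{\y_j\}_{j=1}^n$ be independent i.i.d.\ samples from $\mu\,d\omega$ and $\nu\,d\eta$, where $d\omega$ and $d\eta$ are the volume measures of manifolds $\M_x,\M_y\subset\mathbb R^D$. We fix $\varepsilon>0$ and $\theta\in[0,1]$ and mostly omit them from the notation. A \emph{constant}, including one hidden in $\bigO(\cdot)$, depends only on $\M_x,\M_y,\mu,\nu,\varepsilon$, and $\theta$.

Algorithm~\ref{alg} is well defined because a positive matrix can be scaled to any positive row and column sums with equal totals~\cite{sinkhorn}. We first put its constraints in a more convenient form.

\begin{proposition}\label{prop:form}
Define probability vectors by $p_i=\hat f_i^{-\theta}/(mA)$ and $q_j=\hat g_j^{-\theta}/(nB)$. Then $\mathbf V=\sqrt{AB}\,\mathbf W$ satisfies
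\begin{equation}\label{eq:ds}
\sum_{j}V_{ij}q_j=1\quad\forall i\in[m],\qquad \sum_ip_iV_{ij}=1\quad\forall j\in[n].
\end{equation}
\end{proposition}

We work under the following assumptions. They are weaker than those of~\cite{LKL}, which require $\mathcal C^3$ densities and $m\ge n^\gamma$.

\begin{assump}\label{as:geometry}
The sets $\M_x$ and $\M_y$ are smooth compact submanifolds of $\mathbb R^D$ without boundary, of dimensions $d_1$ and $d_2$, with the induced metrics. The densities $\mu$ and $\nu$ are positive and of class $\mathcal C^2$.
\end{assump}

\begin{assump}\label{as:sizes}
The sample sizes satisfy $n\ge m\ge2$.
\end{assump}

Let $Z_x=\int\mu^{1-\theta}d\omega$ and $Z_y=\int\nu^{1-\theta}d\eta$. The population-level plan is $\W(\x,\y)=u(\x)\K_\varepsilon(\x,\y)v(\y)$, where $u$ and $v$ are positive continuous functions such that
\begin{equation}\label{eq:population}
\int_{\M_y}\W(\x,\y)\frac{\nu(\y)^{1-\theta}}{Z_y}\,d\eta(\y)=1\quad\forall\x\in\M_x,
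\qquad
\int_{\M_x}\W(\x,\y)\frac{\mu(\x)^{1-\theta}}{Z_x}\,d\omega(\x)=1\quad\forall\y\in\M_y.
\end{equation}
The existence of such functions is classical~\cite{nussbaum}. Our first theorem treats known densities and is proved in Appendix~\ref{sec:known}.

\begin{theorem}\label{thm:known}
Under Assumptions~\ref{as:geometry} and~\ref{as:sizes}, there is a constant $C\ge1$ with the following property. Run Algorithm~\ref{alg} with $\hat f_i=\mu(\x_i)$ and $\hat g_j=\nu(\y_j)$. If $\tau\ge1$ and $\rho:=\sqrt{\tau\log n/m}\le1/C$, then with probability at least $1-n^{-\tau}$,
\begin{equation}\label{eq:known}
\max_{i,j}\left|\sqrt{Z_xZ_y}\,W_{ij}-\W(\x_i,\y_j)\right|\le C\rho .
\end{equation}
\end{theorem}

For unknown densities, \cite{LKL} uses the following kernel density estimator (KDE).

\begin{definition}\label{def:kde}
The mean-normalized KDE of $\mathbf X$ with bandwidth $h>0$ is
\[
\hat f_i=\frac{F_i}{\frac1m\sum_{k}F_k},\qquad\text{where}\quad F_i=\frac1{m-1}\sum_{k\ne i}\K_h(\x_i,\x_k).
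\]
The values $\hat g_j$ are obtained from $\mathbf Y$ in the same way.
\end{definition}

Our second theorem covers this estimator and is proved in Appendix~\ref{sec:estimated}.

\begin{theorem}\label{thm:estimated}
Under Assumptions~\ref{as:geometry} and~\ref{as:sizes}, there is a constant $C\ge1$ with the following property. Run Algorithm~\ref{alg} with the mean-normalized KDEs of $\mathbf X$ and $\mathbf Y$, with bandwidths $h_1$ and $h_2$. If $\tau\ge1$ and
\[
\rho':=h_1+\sqrt{\frac{\tau\log n}{m\,h_1^{d_1/2}}}+h_2+\sqrt{\frac{\tau\log n}{n\,h_2^{d_2/2}}}\le\frac1C,
\]
then with probability at least $1-n^{-\tau}$,
\begin{equation}\label{eq:estimated}
\max_{i,j}\left|\bigl(\|\mu\|_{L^2}\|\nu\|_{L^2}\bigr)^\theta\sqrt{Z_xZ_y}\,W_{ij}-\W(\x_i,\y_j)\right|\le C\rho' .
\end{equation}
\end{theorem}

These two theorems contain the statements of~\cite{LKL}, as we check in Appendix~\ref{sec:corollary}.

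\begin{corollary}[Theorems 3.2 and 3.4 of~\cite{LKL}]\label{cor}
Suppose in addition that $m\ge n^\gamma$ for some $\gamma\in(0,1)$. Let $C$ be the larger of the two constants above, let $C'=C/\sqrt\gamma$, and let $\tau\ge1$. Each of the following bounds holds with probability at least $1-n^{-\tau}$.
\begin{enumerate}
\item[(a)] If $n$ exceeds a threshold $n_0(C,\gamma,\tau)$, the left side of~\eqref{eq:known} is at most $\tau C'\sqrt{\log m/m}$.
\item[(b)] Put $\kappa=16C^2\tau/\gamma$ and $h'=1/(4C)$. If $(\kappa\log m/m)^{1/d_1}\le h_1\le h'$ and $(\kappa\log n/n)^{1/d_2}\le h_2\le h'$, the left side of~\eqref{eq:estimated} is at most
\[
\tau C'\left(h_1+\sqrt{\frac{\log m}{m\,h_1^{d_1}}}+h_2+\sqrt{\frac{\log n}{n\,h_2^{d_2}}}\right).
\]
\end{enumerate}
\end{corollary}

In~\cite{LKL}, the failure probability in~(b) has an additional term $4n^{-2\gamma}$. Theorem~\ref{thm:estimated} also improves on~(b), since it has $h^{d/2}$ in place of $h^d$. For fixed $\tau$ and $\gamma$, the bandwidths $h_1\asymp(\log m/m)^{2/(d_1+4)}$ and $h_2\asymp(\log n/n)^{2/(d_2+4)}$ give an error of order $h_1+h_2$. The best exponents available from~(b) are $1/(d_1+2)$ and $1/(d_2+2)$.

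\begin{appendices}
\section{Proofs and Supporting Lemmas}

\subsection{Proof of Proposition~\ref{prop:form}}

\begin{proof}
Multiply the two equations in~\eqref{eq:constraints} by $\hat f_i^\theta$ and $\hat g_j^\theta$, respectively. They become $B\sum_jW_{ij}q_j=\sqrt{B/A}$ and $A\sum_ip_iW_{ij}=\sqrt{A/B}$, which is~\eqref{eq:ds}.
\end{proof}

\subsection{Auxiliary Definition and Lemmas for Theorems~\ref{thm:known} and~\ref{thm:estimated}}

\begin{definition}
We write $s\approx_\delta t$ if $s,t>0$ and $|\log(s/t)|\le\delta$.
\end{definition}

The errors $\delta$ add when such relations are multiplied, divided, or chained. Raising both sides to a power multiplies the error by the absolute value of that power. Summing relations with a common error preserves that error. We use these rules without comment.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with $\mathbb E\xi_1>0$ and $0\le\xi_1\le L\,\mathbb E\xi_1$, and let $0<\delta\le1$. Then $\frac1N\sum_k\xi_k\approx_\delta\mathbb E\xi_1$, except with probability at most $2\exp(-N\delta^2/(12L))$.
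\end{lemma}

\begin{proof}
A sum $T$ of independent $[0,1]$-valued variables satisfies $\mathbb P(|T-\mathbb ET|>t\,\mathbb ET)\le2\exp(-t^2\,\mathbb ET/3)$ for $0<t<1$~\cite[Theorem~1.1]{DP}. Apply this to the variables $\xi_k/(L\,\mathbb E\xi_1)$ with $t=\delta/2$, and note that $1\pm\delta/2\approx_\delta1$.
\end{proof}

The next lemma is deterministic and is the heart of the proof.

\begin{lemma}[Stability of scaling]\label{lem:stability}
Let $\mathbf p,\mathbf q$ be probability vectors, and let $w_{ij}\ge c$ for all $i,j$, where $0<c\le1$. Suppose that for some $\delta\le c/6$ and all $i,j$,
\[
r_i:=\sum_jw_{ij}q_j\approx_\delta1,\qquad s_j:=\sum_ip_iw_{ij}\approx_\delta1 .
\]
If $V_{ij}=a_iw_{ij}b_j$, with $a_i,b_j>0$, satisfies~\eqref{eq:ds}, then $V_{ij}\approx_{10\delta/c}w_{ij}$ for all $i,j$.
\end{lemma}

\begin{proof}
The column constraint in~\eqref{eq:ds} says that $1/b_j=\sum_kp_kw_{kj}a_k$, that is,
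\begin{equation}\label{eq:ratio}
\frac{w_{ij}}{V_{ij}}=\sum_kp_kw_{kj}\,\frac{a_k}{a_i}.
\end{equation}
Subtract this from $s_j$ and average over $j$ with the weights $V_{ij}q_j$, which sum to one by the row constraint:
\begin{equation}\label{eq:identity}
\sum_jV_{ij}q_j\,s_j-r_i=\sum_{j,k}V_{ij}q_j\,p_k\,w_{kj}\left(1-\frac{a_k}{a_i}\right).
\end{equation}
The left side is a difference of two numbers in $[e^{-\delta},e^\delta]$, so its absolute value is at most $3\delta$. If $a_i$ is the largest or the smallest of the $a_k$, all terms on the right have the same sign. Replacing $w_{kj}$ by $c$ then cannot increase the absolute value of the sum. Writing $\bar a=\sum_kp_ka_k$, we obtain
\[
c\left|1-\frac{\bar a}{a_i}\right|\le3\delta\quad\text{at both extremes,}\qquad\text{and hence}\qquad
\frac{\max_ka_k}{\min_ka_k}\le\frac{1+3\delta/c}{1-3\delta/c}\le e^{9\delta/c},
\]
where the last step uses $3\delta/c\le1/2$. Now~\eqref{eq:ratio} gives $w_{ij}/V_{ij}\approx_{9\delta/c}s_j\approx_\delta1$.
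\end{proof}

We apply this lemma to the population plan restricted to the sample.

\begin{lemma}[From densities to plans]\label{lem:transfer}
There is a constant $C_0\ge1$ such that, for $0<\delta\le1/C_0$, the following holds outside an event of probability at most $6n\exp(-m\delta^2/C_0)$. Whenever the inputs of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:inputs}
\hat f_i\approx_\delta\mu(\x_i)/\lambda_1\quad\forall i\in[m],\qquad\hat g_j\approx_\delta\nu(\y_j)/\lambda_2\quad\forall j\in[n]
\end{equation}
for some $\lambda_1,\lambda_2>0$, its output satisfies
\[
\max_{i,j}\left|(\lambda_1\lambda_2)^{\theta/2}\sqrt{Z_xZ_y}\,W_{ij}-\W(\x_i,\y_j)\right|\le C_0\delta .
\]
\end{lemma}

\begin{proof}
Put $w_{ij}=\W(\x_i,\y_j)$, $P=\mu^{-\theta}/Z_x$, and $Q=\nu^{-\theta}/Z_y$. By compactness, $c:=\min\W$ is positive, and the functions $P,Q,P\W,\W Q$ have a common upper bound $L$. By~\eqref{eq:population}, $c\le1\le\max\W$. We take $C_0=\max\{12L,\ (168/c)\max\W\}$, so that $\delta\le c/24$.

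Consider the $m+n+2\le3n$ relations
\begin{equation}\label{eq:event}
\frac1m\sum_iP(\x_i)\approx_\delta1,\quad
\frac1m\sum_iP(\x_i)w_{ij}\approx_\delta1,\quad
\frac1n\sum_jQ(\y_j)\approx_\delta1,\quad
\frac1n\sum_jw_{ij}Q(\y_j)\approx_\delta1 .
\end{equation}
Condition on $\y_j$ in the second and on $\x_i$ in the fourth. Each average then consists of at least $m$ i.i.d.\ terms in $[0,L]$, which have mean one by~\eqref{eq:population} and the definitions of $Z_x$ and $Z_y$. By Lemma~\ref{lem:chernoff}, all of~\eqref{eq:event} holds outside an event of the stated probability. This event does not involve $\hat f$ or $\hat g$, and the rest of the proof is deterministic.

From~\eqref{eq:inputs} and~\eqref{eq:event} we read off, in order,
\[
\hat f_i^{-\theta}\approx_\delta\lambda_1^\theta Z_xP(\x_i),\qquad
A\approx_{2\delta}\lambda_1^\theta Z_x,\qquad
p_i\approx_{3\delta}\frac{P(\x_i)}m,\qquad
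\sum_ip_iw_{ij}\approx_{4\delta}1 .
\]
In the same way, $B\approx_{2\delta}\lambda_2^\theta Z_y$ and $\sum_jw_{ij}q_j\approx_{4\delta}1$. The matrix of Proposition~\ref{prop:form} has the form $V_{ij}=a_iw_{ij}b_j$, with $a_i=\sqrt{AB}\,\alpha_i/u(\x_i)$ and $b_j=\beta_j/v(\y_j)$. Lemma~\ref{lem:stability}, applied with error $4\delta\le c/6$, therefore gives
\[
(\lambda_1\lambda_2)^{\theta/2}\sqrt{Z_xZ_y}\,W_{ij}\approx_{2\delta}\sqrt{AB}\,W_{ij}=V_{ij}\approx_{40\delta/c}w_{ij}.
\]
The total error is at most $t=42\delta/c\le2$, so the two ends differ by at most $(e^t-1)w_{ij}\le4t\max\W\le C_0\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}\label{sec:known}

\begin{proof}
Take $C=3C_0^2$, and apply Lemma~\ref{lem:transfer} with $\lambda_1=\lambda_2=1$ and $\delta=3C_0\rho\le1/C_0$. The error is at most $C_0\delta=C\rho$. Since $m\delta^2/C_0\ge9\tau\log n$, the failure probability is at most $6n^{1-9\tau}\le n^{-\tau}$.
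\end{proof}

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:estimated}}

It remains to verify~\eqref{eq:inputs} for the KDE. We treat $\mathbf X$ and write $d=d_1$; the same statements hold for $\mathbf Y$.

\begin{lemma}[Bias]\label{lem:bias}
Uniformly in $\x\in\M_x$ and $0<h\le1$,
\[
I_h(\x):=\int_{\M_x}\K_h(\x,\z)\mu(\z)\,d\omega(\z)=(\pi h)^{d/2}\bigl(\mu(\x)+\bigO(h)\bigr).
\]
\end{lemma}

\begin{proof}
By the inverse function theorem and compactness, there is an $R>0$ such that, for every $\x$, the points of $\M_x$ at distance less than $R$ from $\x$ lie in a graph over the tangent space,
\[
\Gamma=\{\z=\x+\tv+\psi(\tv):\ \tv\in T_\x\M_x,\ \|\tv\|<R\}\subset\M_x .
\]
Here $\psi$ takes values in the normal space at $\x$, $\psi(0)=0$, $\nabla\psi(0)=0$, and the second derivatives of $\psi$ are bounded uniformly in $\x$. On $\Gamma$ we thus have
\[
\|\z-\x\|^2=\|\tv\|^2+\|\psi(\tv)\|^2,\qquad
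d\omega(\z)=\sqrt{\det(I+\nabla\psi^\top\nabla\psi)}\,d\tv=\bigl(1+\bigO(\|\tv\|^2)\bigr)d\tv,
\]
and $\mu(\z)=\mu(\x)+\ell(\tv)+\bigO(\|\tv\|^2)$ with $\ell$ linear. Since $0\le1-e^{-\|\psi(\tv)\|^2/h}\le\|\psi(\tv)\|^2/h=\bigO(\|\tv\|^4/h)$,
\[
I_h(\x)=\int_{\|\tv\|<R}e^{-\|\tv\|^2/h}\Bigl[\mu(\x)+\ell(\tv)+\bigO\bigl(\|\tv\|^2+\|\tv\|^4/h\bigr)\Bigr]d\tv+\bigO\bigl(e^{-R^2/h}\bigr),
\]
where the last term accounts for $\M_x\setminus\Gamma$. The linear term integrates to zero by symmetry. The remainder in the bracket contributes $\bigO(h^{d/2+1})$, by rescaling $\tv$ by $\sqrt h$. The constant term contributes $(\pi h)^{d/2}\mu(\x)$ minus a Gaussian tail over $\|\tv\|\ge R$. This tail and $e^{-R^2/h}$ are both $\bigO(h^{d/2+1})$.
\end{proof}

\begin{lemma}[Relative error of the KDE]\label{lem:kde}
There is a constant $C_1\ge1$ such that, if $C_1h\le\delta\le1$, the estimator of Definition~\ref{def:kde} satisfies $\hat f_i\approx_\delta\mu(\x_i)/\|\mu\|_{L^2}^2$ for all $i\in[m]$, except with probability at most $3m\exp(-mh^{d/2}\delta^2/C_1)$.
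\end{lemma}

\begin{proof}
Since $\min\mu>0$, Lemma~\ref{lem:bias} gives $I_h(\x)\approx_{\delta/5}(\pi h)^{d/2}\mu(\x)$ for all $\x$ once $C_1$ is large. Conditionally on $\x_i$, the quantity $F_i$ is an average of $m-1\ge m/2$ i.i.d.\ terms in $[0,1]$ with mean $I_h(\x_i)$. The variables $\mu(\x_k)$ are i.i.d.\ and bounded, with mean $\|\mu\|_{L^2}^2$. In both cases Lemma~\ref{lem:chernoff} applies with $L=\bigO(h^{-d/2})$. For $C_1$ large, the $m+1\le3m/2$ relations
\[
F_i\approx_{\delta/5}I_h(\x_i)\quad\forall i\in[m],\qquad\frac1m\sum_k\mu(\x_k)\approx_{\delta/5}\|\mu\|_{L^2}^2
\]
therefore hold outside an event of the stated probability. They imply
\[
F_i\approx_{2\delta/5}(\pi h)^{d/2}\mu(\x_i),\qquad\frac1m\sum_kF_k\approx_{3\delta/5}(\pi h)^{d/2}\|\mu\|_{L^2}^2 .
\]
Dividing the first relation by the second proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimated}}\label{sec:estimated}

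\begin{proof}
Let $C_2$ be the largest of $C_0$ and the constants of Lemma~\ref{lem:kde} for $\mathbf X$ and $\mathbf Y$. Take $C=3C_2^2$ and $\delta=3C_2\rho'$. Then $C_2\max\{h_1,h_2\}\le\delta\le1/C_2$, so Lemmas~\ref{lem:transfer} and~\ref{lem:kde} apply. Lemma~\ref{lem:kde} supplies~\eqref{eq:inputs} with $\lambda_1=\|\mu\|_{L^2}^2$ and $\lambda_2=\|\nu\|_{L^2}^2$. Lemma~\ref{lem:transfer} then yields~\eqref{eq:estimated}, because $C_0\delta\le C\rho'$.

By the definition of $\rho'$ and since $h_1\le1$, each of $m\delta^2$, $mh_1^{d_1/2}\delta^2$, and $nh_2^{d_2/2}\delta^2$ is at least $9C_2^2\tau\log n$. The three exceptional events thus have total probability at most $12n^{1-9\tau}\le n^{-\tau}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{sec:corollary}

\begin{proof}
We have $\log n\le\gamma^{-1}\log m$, $\sqrt\tau\le\tau$, and $h^d\le h^{d/2}$ for $h\le1$. Hence $C\rho$ and $C\rho'$ are at most the bounds claimed in~(a) and~(b), and it remains to check the smallness conditions. In~(a), $\rho\le\sqrt{\tau n^{-\gamma}\log n}\le1/C$ for all large $n$. In~(b), both bandwidths are at most $1/(4C)$, and both square roots in $\rho'$ are at most $\sqrt{\tau/(\gamma\kappa)}=1/(4C)$, so $\rho'\le1/C$.
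\end{proof}
\end{appendices}

\end{document}
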